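\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,top=2cm,right=2cm]{geometry}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}
{\LARGE\bf Counting Independent Operators for the\\[2mm] Product of Ginibre Matrices at Finite $N$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm

\begin{abstract}
We study words of length $D$ in $X$ and $X^\dagger$, where $X$ is a product of $n$ complex $N\times N$ Ginibre matrices. We prove that if $N\to\infty$ and $D/N^2\to\alpha\in(0,\infty)$ then, for every $n$, the number of linearly independent single-trace operators and the rank of the matrix of mixed moments are both $\exp(N^2s(\alpha)+o(N^2))$. The function $s$ is given by a variational formula and equals the entropy of all multi-trace operators, so that to this order nothing is lost by using a single trace. For $\alpha<1/4$ almost all the operators are independent, at $\alpha=1/4$ there is a third order transition, and $s(\alpha)=\log\alpha+O(1)$ for large $\alpha$. We prove the corresponding statements for any fixed number $d\geq2$ of generic matrices.
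\end{abstract}

\section{Introduction}

Up to unitary conjugation a Hermitian matrix is a list of $N$ numbers, while a complex $N\times N$ matrix $X$ depends on $N^2+1$ real parameters. Its eigenvalues and singular values account for only $O(N)$ of these. The rest are probed by mixed moments, the expectation values of traces of words in $X$ and $X^\dagger$. In the Ginibre ensemble these count non-crossing pairings at large $N$ \cite{KMRS,DP}, and Halmagyi and Lal \cite{HL} expressed them for a product of $n$ Ginibre matrices as sums over pairings with Fuss-Catalan weights. Two observations motivate their study:
\begin{enumerate}
\item The single-trace operators with $m$ insertions of each of $X$ and $X^\dagger$ are labelled by necklaces, whose number $N_{2m}$ grows like $4^m$.
\item These operators should give access to $O(N^2)$ degrees of freedom, which is what one would like for applications to neural networks.
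\end{enumerate}
The first observation concerns $N=\infty$. At finite $N$ the operators are polynomials in $2N^2$ variables, so the number of independent ones must eventually stop growing exponentially. The second observation is really a prediction about where and how this happens.

In this work we determine both. As $N\to\infty$ with $2m/N^2\to\alpha$, the necklace count is asymptotically exact when $\alpha<1/4$, and is too large by a factor exponential in $N^2$ when $\alpha>1/4$. For every $\alpha\in(0,\infty)$ the number of independent single-trace operators is $\exp(N^2s(\alpha)+o(N^2))$, where $s$ is the entropy of the entire algebra of invariants. For large $\alpha$ we have $s(\alpha)=\log\alpha+O(1)$, which is the entropy of polynomials of degree $\alpha N^2$ in $N^2$ variables. By comparison, polynomials of this degree in the eigenvalue and singular value moments $\Tr X^k$, $\Tr (X^\dagger)^k$ and $\Tr(XX^\dagger)^k$ span a space of dimension only $e^{O(N\log N)}$.

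The counting of \emph{multi-trace} operators has a long history. Their generating function is a unitary matrix integral, with a Hagedorn and a Gross-Witten transition which were analysed by Sundborg \cite{Sundborg} and by Aharony et al.\ \cite{AMMPV}. The scale $N^2/4$ is familiar in that setting and has been related to the shape of typical Young diagrams \cite{Berenstein,OR}. There is also much work on algebraic generators of the invariants at finite $N$ \cite{KRT,dMKJ}. These methods use the fact that multi-trace operators form a ring, and the span of the single traces is not a ring.

The linear span itself has been studied in two other fields. In ring theory the span of the words is the algebra of generic matrices, whose Hilbert series was computed for $N=2$ in \cite{FHL}. In the theory of tensor networks the same dimensions are those of the span of uniform matrix product states. Navascu\'es and V\'ertesi \cite{NV} bound this dimension by counting monomials and compute it in small cases, while De Lazzari, Motwani and Seynnaeve pose its determination as a problem \cite[Question 2.4]{DMS}. Our theorem answers this at exponential order when the length is proportional to $N^2$.

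For fixed $N$ and large degree, it is known how to absorb traces into polynomials which alternate in $N^2$ arguments \cite{Razmyslov,Formanek,Regev}. A non-zero value of such a polynomial on words involves $N^2$ distinct words and so has degree at least of order $N^2\log N$, which is too high for our purpose. We will instead enlarge the matrices by $O(\log\log N)$ rows and columns, and use the extra room to recognize a short word which separates one trace from the next.

The paper is organized as follows. In section \ref{sec:operators} we relate mixed moments to the dimensions we wish to compute, and in section \ref{sec:multi} we obtain the multi-trace entropy at fixed length. Section \ref{sec:one} contains the central step, a comparison of many traces with one. In section \ref{sec:single} we deduce our main result, which is \eqref{eq:main}, and treat the range below the transition. The analysis of the entropy function is in appendix \ref{app:entropy}.

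\section{Operators in the product Ginibre model}\label{sec:operators}

\subsection{Mixed moments}

Let $X=A_1\cdots A_n$ be a product of independent complex $N\times N$ Ginibre matrices and write $\langle\cdot\rangle_{(n)}$ for its expectation value. We arrange the mixed moments in a $2^D\times2^D$ matrix
\be\label{eq:M}
\mathcal M_{uv}=\frac1N\big\langle \Tr\, u(X,X^\dagger)\,v(X,X^\dagger)^\dagger\big\rangle_{(n)}\,,
\ee
indexed by words $u,v$ of length $D$ in two letters. Each entry either vanishes by phase symmetry or is one of the moments studied in \cite{HL}. We also consider the operators $\mathcal O_w=\Tr w(X,X^\dagger)$, where $w$ has $m$ letters of each kind and is taken up to rotation. Their number is \cite{HL}
\be\label{eq:necklaces}
N_{2m}=\frac1{2m}\sum_{k|m}\varphi(k)\binom{2m/k}{m/k}\,,\qquad \frac{4^m}{2m(2m+1)}\leq N_{2m}\leq 4^m\,.
\ee

It costs nothing to allow more letters. Fix $d\geq2$ and let $x=(x_1,\ldots,x_d)$ be $N\times N$ matrices whose entries are independent complex variables. A word $w$ in the letters $1,\ldots,d$, of length $|w|$, defines a matrix $w(x)$. We set
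\begin{align}
g_N(D)&=\dim\operatorname{span}\{w(x):|w|=D\}\,,\\
r_N(D)&=\dim\operatorname{span}\{\Tr w(x):|w|=D\}\,,\\
R_N(D)&=\dim\operatorname{span}\{\Tr w_1(x)\cdots\Tr w_p(x):p\geq0,\ |w_1|+\cdots+|w_p|=D\}\,.
\end{align}
For $d=2$ let $b_N(m)$ be the dimension of the span of those $\Tr w(x)$ in which each letter occurs $m$ times.

\begin{lemma}\label{lem:rank}
Let $d=2$. For all $n,N\geq1$ the rank of $\mathcal M$ is $g_N(D)$, and the rank of the matrix $\langle\mathcal O_u\overline{\mathcal O_v}\rangle_{(n)}$ is $b_N(m)$.
\end{lemma}
\begin{proof}
Both are Gram matrices, so their ranks count the functions which are independent in $L^2$. The law of $X$ has full support, since matrix multiplication is continuous and onto. A polynomial in the entries of $X$ and $X^\dagger$ therefore vanishes almost surely only if it vanishes for all $X$. This happens exactly when it vanishes with $X,X^\dagger$ replaced by independent variables $x_1,x_2$.
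\end{proof}

The same proof applies with any positive definite variance profile. In particular the depth $n$ affects the values of the moments but not these ranks.

\subsection{Enumerating operators at finite $N$}

By the Amitsur-Levitzki theorem \cite{AL}, $g_N(D)=d^D$ for $D<2N$. Substituting $2N$ distinct words of equal length in their identity gives a relation of length $O(N\log N)$. At lengths of order $N^2$ there are thus always relations, and the question is how many.

We will use two monotonicity properties. Multiplication by $\Tr x_1$ shows that $R_N(D)$ is non-decreasing in $D$, and restriction to an upper left block shows that $r_N(D)$ is non-decreasing in $N$.

\begin{lemma}\label{lem:easy}
We have
\be\label{eq:easy}
r_N(D)\leq g_N(D)\leq N^2R_N(D+2N)\,,
\ee
and for $d=2$ also $r_N(2m)/(2m+1)\leq b_N(m)\leq r_N(2m)$.
\end{lemma}
\begin{proof}
Taking the trace gives the first inequality. The matrices $x_1^ix_2x_1^j$ with $0\leq i,j<N$ form a basis of all matrices for generic $x$, as one sees by taking $x_1$ diagonal with distinct eigenvalues and $x_2$ with no zero entry. A matrix polynomial $f$ is thus determined by the $N^2$ functions $\Tr (f\,x_1^ix_2x_1^j)$, which gives the second inequality. For $d=2$, the span of the traces of length $2m$ is a representation of $GL_2$ with $2m+1$ weight spaces. In such a representation the balanced weight has the largest multiplicity.
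\end{proof}

\section{Multi-trace operators}\label{sec:multi}

Products of traces span the conjugation invariant polynomials \cite{Procesi,Razmyslov}. The Molien-Weyl formula then gives, for $0<q<1$,
\be\label{eq:molien}
\sum_{D\geq0}R_N(D)q^D=\int_{U(N)}dU\,\exp\Big(d\sum_{k\geq1}\frac{q^k}{k}|\Tr U^k|^2\Big)\,.
\ee
This is the model of \cite{Sundborg,AMMPV}. We need its entropy at a fixed length, and since we do not wish to assume an equivalence of ensembles we derive it directly.

For a probability measure $\rho$ on the unit circle put $\rho_k=\int z^kd\rho$ and
\be
I(\rho)=\sum_{k\geq1}\frac{|\rho_k|^2}{k}\,,\qquad \Lambda(\rho,q)=d\sum_{k\geq1}\frac{q^k}{k}|\rho_k|^2-\alpha\log q\,.
\ee
The space of such measures is compact, $I$ is lower semicontinuous, and $\Lambda(\cdot,q)$ is continuous for $q<1$. We use the theorem of Hiai and Petz \cite{HP}: the empirical eigenvalue measure of a Haar unitary satisfies the large deviation principle with speed $N^2$ and rate function $I$. Define
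\be\label{eq:s}
s_d(\alpha)=\sup_\rho\ \inf_{0<q<1}\ \big[\Lambda(\rho,q)-I(\rho)\big]\,.
\ee
The uniform measure gives $s_d\geq0$, and $q=1/d$ gives $s_d(\alpha)\leq\alpha\log d$.

\begin{proposition}\label{prop:multi}
If $N\to\infty$ and $D/N^2\to\alpha\in(0,\infty)$, then $N^{-2}\log R_N(D)\to s_d(\alpha)$.
\end{proposition}
\begin{proof}
For each $U$ the integrand of \eqref{eq:molien} has non-negative Taylor coefficients in $q$. Its coefficient of $q^D$ is therefore at most $q^{-D}$ times its value at $q$, for any $q\in(0,1)$.

Fix $\eta>0$. Every $\rho$ has a closed neighbourhood $O$ and a number $q\in(0,1)$ with
\[
\sup_O\Lambda(\cdot,q)-\inf_OI\leq s_d(\alpha)+\eta\,.
\]
Finitely many of these neighbourhoods cover all measures. On each we use its own $q$ and the large deviation upper bound. This gives $\limsup N^{-2}\log R_N(D)\leq s_d(\alpha)+\eta$.

For the lower bound fix $\rho$ with $I(\rho)<\infty$. We may assume it is not uniform, since $R_N(D)\geq1$. Take $J$ so large that $\rho_k\neq0$ for some $k\leq J$, and let $\Lambda_J$ be $\Lambda$ with the sum cut off at $k=J$. Let $q$ minimize $\Lambda_J(\rho,\cdot)$ on $(0,1]$ and put $a_k=dq^k|\rho_k|^2/k$ for $k\leq J$. Then $\sum ka_k\leq\alpha$, with equality unless $q=1$.

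Choose $\theta<1$ and $n_k=\lfloor\theta a_kN^2\rfloor$, so that $\sum kn_k\leq D$ for large $N$. By monotonicity in $D$, and keeping one term of the Taylor coefficient,
\be
R_N(D)\geq\int dU\prod_{k\leq J}\frac1{n_k!}\Big(\frac dk|\Tr U^k|^2\Big)^{n_k}\,.
\ee
Apply Stirling's formula and the large deviation lower bound on a small neighbourhood of $\rho$. On shrinking the neighbourhood and letting $\theta\to1$ we find
\be
\liminf N^{-2}\log R_N(D)\geq\sum_{k\leq J}a_k(1-k\log q)-I(\rho)=\Lambda_J(\rho,q)-I(\rho)\,.
\ee
Since $I(\rho)<\infty$, the difference $\Lambda-\Lambda_J$ tends to zero uniformly in $q\in(0,1]$ as $J\to\infty$. It remains to take the supremum over $\rho$.
\end{proof}

\section{From many traces to one}\label{sec:one}

We now show that single traces recover the dimension $R_N(D)$ to leading exponential order, once the size and the length have been slightly increased.

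\begin{proposition}\label{prop:compare}
Fix $d\geq2$ and $A>0$. There is a constant $C$ such that for all large $N$ and all $D\leq AN^2$,
\be\label{eq:compare}
R_N(D)\leq e^{CN^2/\log^2N}\;r_{N'}(D')
\ee
whenever $N'\geq N+C\log\log N$ and $D'\geq D+CN^2\log\log N/\log N$.
\end{proposition}

We will work with the matrix elements
\be
h(u)=u(x)_{11}\,.
\ee
The proof has three steps:
\begin{enumerate}
\item Replace products of traces by products of the $h(u)$.
\item Cut the words $u$ so that they avoid some short word $\mu$.
\item Join the pieces into a single trace, using a separator built from $\mu$.
\end{enumerate}
The separator has to be short, since it is inserted once for each trace and there may be of order $N^2/\log N$ of them. A short separator will however also occur by accident, and the second step removes these occurrences. It uses the Hankel matrix of a linear representation, a classical tool for weighted automata \cite{Fliess}. The third step uses matrices as an automaton which recognizes a word, as in noncommutative identity testing \cite{AMS}.

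Throughout the proof $K$ is the least integer with $K\geq3$ and $d^K\geq\log^3N$, and
\be\label{eq:parameters}
L=\lfloor\log_dN\rfloor\,,\qquad B=\lceil\log_{3/2}N\rceil\,,\qquad T=\lfloor D/d^K\rfloor\,,\qquad S=\lfloor D/L\rfloor+T\,.
\ee

\subsection{Matrix elements}

There are at most $2N$ non-empty words of length at most $L$. Hence there are at most $(D+1)^{2N}$ monomials of degree at most $D$ in their traces. Every multi-trace operator of length $D$ is such a monomial times a product of at most $D/L$ traces.

Let $V$ be the span of the products
\be\label{eq:V}
h(u_1)\cdots h(u_p)\,,\qquad 0\leq p\leq D/L\,,\qquad |u_1|+\cdots+|u_p|\leq D\,.
\ee
Averaging over $x\mapsto U^\dagger xU$ with $U$ Haar distributed is a linear map on polynomials. It replaces $h(u)$ by $\xi^\dagger u(x)\xi$ with $\xi$ uniform on the unit sphere, so it sends \eqref{eq:V} to
\be
\frac{1}{N(N+1)\cdots(N+p-1)}\sum_{\sigma\in S_p}\ \prod_{\text{cycles }(i_1\ldots i_l)\text{ of }\sigma}\Tr\,(u_{i_1}\cdots u_{i_l})(x)\,.
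\ee
The identity permutation gives $\prod_i\Tr u_i(x)$. All other terms have fewer traces and the same total length. By induction on $p$, the image of $V$ contains every product of at most $D/L$ traces with total length at most $D$. Therefore
\be\label{eq:step1}
R_N(D)\leq(D+1)^{2N}\dim V\,.
\ee

\subsection{Cutting the words}

The words in \eqref{eq:V} contain in total at most $D$ occurrences of blocks of $K$ consecutive letters. Some word $\mu$ of length $K$ therefore occurs in them at most $T$ times. Thus $V=\sum_\mu V_\mu$, where $V_\mu$ is spanned by those products \eqref{eq:V} with at most $T$ occurrences of $\mu$. We fix $\mu$, and call a word \emph{$\mu$-free} if it does not contain $\mu$ as a block.

\begin{lemma}\label{lem:hankel}
There are $\mu$-free words $v_1,\ldots,v_N$ of length at most $B$ such that the matrix $H_{ij}=h(v_iv_j)$ is invertible over the field of rational functions of $x$. For all words $u,u'$,
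\be\label{eq:cut}
h(uu')=\sum_{i,j=1}^Nh(uv_j)\,(H^{-1})_{ji}\,h(v_iu')\,.
\ee
\end{lemma}
\begin{proof}
Let $f(l)$ count the $\mu$-free words of length $l$, with $f(l)=0$ for $l<0$. A one-letter extension of such a word is either $\mu$-free, or is a $\mu$-free word followed by $\mu$. Hence $f(l+1)\geq df(l)-f(l+1-K)$. Since $2-(2/3)^{K-1}\geq3/2$, induction gives $f(l+1)\geq\frac32f(l)$, and so $f(B)\geq N$.

List the $\mu$-free words in order of length and let $v_1=\emptyset,v_2,\ldots,v_N$ be the first $N$. Every block of a listed word is listed. Let $P$ be the matrix with rows $e_1^Tv_i(x)$ and $Q$ the matrix with columns $v_j(x)e_1$. Choose the matrices $x_a$ so that $x_ae_j=e_{j'}$ when $av_j=v_{j'}$, and $x_ae_j=0$ when $av_j$ is not listed. Then $Q$ is the identity, so $\det Q$ is a non-zero polynomial. Appending letters on the right shows the same for $\det P$. Now $H=PQ$, so $QH^{-1}P$ is the identity matrix. Inserting it between $u(x)$ and $u'(x)$ gives \eqref{eq:cut}.
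\end{proof}

Take one of the products spanning $V_\mu$ and cut after the first letter of each occurrence of $\mu$. There are $t\leq T$ cuts and the resulting pieces are $\mu$-free. Apply \eqref{eq:cut} at every cut. Each term in the expansion is a product of $t$ entries of $H^{-1}$, multiplied by
\be\label{eq:W}
h(z_1)\cdots h(z_p)\,,\qquad 0\leq p\leq S\,,\qquad |z_1|+\cdots+|z_p|\leq D+2BT\,,
\ee
where each $z_i$ is a concatenation of at most three $\mu$-free words. Let $W_\mu$ be the span of all products of this form.

There are at most $(T+1)N^{2T}$ possible products of entries of $H^{-1}$. Multiplying $W_\mu$ by a fixed rational function does not increase its dimension, so
\be\label{eq:step2}
\dim V_\mu\leq(T+1)N^{2T}\dim W_\mu\,.
\ee

\subsection{Joining the pieces}

Our separator is the word
\be
M=1^{3K+1}\,\mu\mu\mu\,2\,,\qquad \kappa=|M|=6K+2\,.
\ee
It has two properties. First, it does not occur in any of the $z_i$ in \eqref{eq:W}. Indeed it contains three disjoint copies of $\mu$, whereas each copy of $\mu$ in $z_i$ must straddle one of two junctions.

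Second, two distinct occurrences of $M$ cannot overlap. An overlap would give a non-empty proper suffix of $M$ which is also a prefix. This word ends in $2$, so it contains the whole initial run of $1$'s. That run has length at least $3K+1$, while every other run of $1$'s in $M$ has length at most $3K$. The suffix would therefore have to start at the first letter, which is a contradiction.

We now define matrices $\tilde x_a$ of size $N+\kappa-1$ which depend on a parameter $\epsilon$. Their upper left blocks are the $x_a$. We add to these a directed cycle of length $\kappa$ on the indices
\be
1\to N+1\to N+2\to\cdots\to N+\kappa-1\to1\,.
\ee
The $j$-th edge of the cycle is an entry of the matrix $\tilde x_a$, where $a$ is the $j$-th letter of $M$. This entry equals $\epsilon$ for $j=1$ and equals $1$ otherwise. All remaining entries vanish. We claim that for $p\geq1$ and any words $z_i$ which do not contain $M$,
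\be\label{eq:join}
\text{coefficient of $\epsilon^p$ in }\ \Tr\,(Mz_1Mz_2\cdots Mz_p)(\tilde x)\ =\ h(z_1)\cdots h(z_p)\,.
\ee
To see this, expand the trace as a sum over closed walks on the indices. A walk which uses the edge of weight $\epsilon$ is forced around the entire cycle, and so reads an occurrence of $M$ in the cyclic word. Since occurrences of $M$ cannot overlap and none lies inside a $z_i$, there are only the $p$ which are displayed. A walk of weight $\epsilon^p$ must use all of them. In between, it reads $z_i$ along a path from $1$ to $1$ through the first $N$ indices, and the sum over these paths is $h(z_i)$. This proves \eqref{eq:join}.

Suppose now that $D'\geq D+2BT+(S+1)\kappa$. Consider the subspace of $W_\mu$ spanned by the products \eqref{eq:W} with a given number $p$ of factors and a given total length $l$. Multiply it by the non-zero polynomial $h(1^j)$, where $j=D'-l-(p+1)\kappa\geq0$. This preserves its dimension. By \eqref{eq:join} with $p+1$ factors, the result lies in the image of the span of single traces of length $D'$ under one linear map, namely evaluation at $\tilde x$ followed by extraction of $\epsilon^{p+1}$. Summing over $p$ and $l$,
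\be\label{eq:step3}
\dim W_\mu\leq(S+1)(D+2BT+1)\;r_{N+\kappa-1}(D')\,.
\ee

Finally we combine \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} and sum over the $d^K$ words $\mu$. From \eqref{eq:parameters} we have $T=O(N^2/\log^3N)$, so the logarithm of the product of all the prefactors is $O(N^2/\log^2N)$. Moreover $\kappa=O(\log\log N)$ and $2BT+(S+1)\kappa=O(N^2\log\log N/\log N)$. Together with monotonicity in the matrix size, this proves Proposition \ref{prop:compare}.\qed

\section{Single-trace operators}\label{sec:single}

\subsection{The entropy at large $N$}

We can now give the main result.

\begin{theorem}\label{thm:main}
Fix $d\geq2$, and let $N\to\infty$ with $D/N^2\to\alpha\in(0,\infty)$. Then
\be\label{eq:main}
\boxed{\ \lim\frac{\log r_N(D)}{N^2}=\lim\frac{\log g_N(D)}{N^2}=\sup_\rho\inf_{0<q<1}\Big[\sum_{k\geq1}\frac{dq^k-1}{k}|\rho_k|^2-\alpha\log q\Big]\ }
\ee
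where the supremum is over probability measures on the unit circle. For $d=2$ and $D=2m$ the same limit holds for $b_N(m)$.
\end{theorem}
\begin{proof}
The right hand side is $s_d(\alpha)$. The upper bounds follow from \eqref{eq:easy} and Proposition \ref{prop:multi}. For the lower bounds put $N_0=N-\lceil\log N\rceil$ and $D_0=D-\lceil N^2/\sqrt{\log N}\rceil$. For large $N$, Proposition \ref{prop:compare} gives
\[
g_N(D)\geq r_N(D)\geq e^{-o(N^2)}R_{N_0}(D_0)\,.
\]
Since $D_0/N_0^2\to\alpha$, we can apply Proposition \ref{prop:multi} again. The claim about $b_N(m)$ follows from Lemma \ref{lem:easy}.
\end{proof}

The shape of the limit is described by the following statement, which we prove in appendix \ref{app:entropy}.

\begin{proposition}\label{prop:shape}
For every fixed $d\geq2$:
\begin{enumerate}
\item[(a)] $s_d(\alpha)=\alpha\log d$ for $\alpha\leq1/4$, and $s_d(\alpha)<\alpha\log d$ for $\alpha>1/4$.
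\item[(b)] $s_d(\alpha)=\alpha\log d-\frac43(\alpha-\frac14)^3+O((\alpha-\frac14)^4)$ as $\alpha$ decreases to $1/4$.
\item[(c)] $s_d(\alpha)=(d-1)\log\alpha+O(1)$ as $\alpha\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{Below the transition}

For $\alpha<1/4$ we can replace exponential order by asymptotic equality. The Young diagram heuristic of \cite{Berenstein,OR} suggests that few multi-trace relations exist in this range. Single traces are a vanishing fraction of all operators, so we need a quantitative form of this.

\begin{theorem}\label{thm:below}
Fix $d\geq2$ and $\eta>0$. There is a constant $C$ with the following property. For all $N$ and all $D\leq(\frac14-\eta)N^2$, the space of linear relations among the $d^D$ words of length $D$ has dimension at most
\be\label{eq:below}
C\,d^D\,e^{-D^{1/3}/5}\,.
\ee
The same bound holds for the relations among the traces of the necklaces of length $D$.
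\end{theorem}
\begin{proof}
A relation $f(x)=0$ among words gives the relation $\Tr(fy)=0$, with $y$ one further generic matrix, and at the level of formal expressions this map is injective. It is thus enough to count all multi-trace relations which have degree $D$ in $x$ and are linear in $y$.

Multilinear trace monomials in $D+1$ matrices correspond to permutations in $S_{D+1}$. By \cite{Procesi,Razmyslov} their relations form the ideal $\mathcal J=\bigoplus\operatorname{End}(V_\lambda)$ of $\CC[S_{D+1}]$, where the sum is over partitions $\lambda$ with $\ell(\lambda)>N$ rows. By polarization, the relations we want are the $S_D$-invariants of $\mathcal J\otimes(\CC^d)^{\otimes D}$, with $S_D$ acting on $\mathcal J$ by conjugation. Their dimension is
\be\label{eq:characters}
\sum_{\nu\vdash D}\frac{d^{\ell(\nu)}}{z_\nu}\sum_{\ell(\lambda)>N}\chi_\lambda(\nu,1)^2\,,
\ee
where $z_\nu$ is the order of the centralizer in $S_D$ of a permutation of cycle type $\nu$.

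By orthogonality of characters the inner sum is at most $(D+1)z_\nu$. It is also at most $\sum_{\ell(\lambda)>N}(\dim V_\lambda)^2=(D+1)!\,P$. Here, by the Robinson-Schensted correspondence, $P$ is the probability that a uniform permutation of $D+1$ elements has a decreasing subsequence longer than $N$. For each $a>2$, the probability that a uniform permutation of $l$ elements has such a subsequence of length at least $a\sqrt l$ is at most $e^{-c\sqrt l}$ for some $c>0$ and all large $l$ \cite{Seppalainen,DZ}. Our assumption on $D$ therefore gives $P\leq e^{-c\sqrt D}$ for large $D$, with $c=c(\eta)>0$.

If $\nu$ moves $j$ points then $\ell(\nu)\leq D-j/2$ and $D!/z_\nu\leq D^j$. The number of such $\nu$ is at most the number of partitions of $j$, which is at most $e^{3\sqrt j}$. So \eqref{eq:characters} is bounded by
\be
(D+1)\,d^D\sum_{j\geq0}e^{3\sqrt j}\,2^{-j/2}\min(1,D^jP)\,.
\ee
The terms with $j\leq D^{1/3}$ sum to $O(e^{-c\sqrt D/2})$ and the others to $O(e^{-D^{1/3}/4})$. This proves \eqref{eq:below} for words, bounded values of $D$ being absorbed in $C$.

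Given a relation among traces of necklaces, differentiation with respect to $x_1,\ldots,x_d$ gives $d$ relations among words of length $D-1$. By Euler's formula these determine the original relation. The bound for traces follows after increasing $C$.
\end{proof}

\subsection{Examples}

\noindent{\bf The product Ginibre ensemble.} Let $2m/N^2\to\alpha\in(0,\infty)$, with $n$ arbitrary. By Lemma \ref{lem:rank}, the fraction of the $N_{2m}$ operators which is linearly independent is $b_N(m)/N_{2m}$. Combining \eqref{eq:necklaces} with Theorems \ref{thm:main} and \ref{thm:below} gives
\be
\frac{b_N(m)}{N_{2m}}=\begin{cases}1-o(1)&\alpha<1/4\,,\\[1mm] \exp\big(-N^2[\alpha\log2-s_2(\alpha)]+o(N^2)\big)&\alpha>1/4\,,\end{cases}
\ee
and the quantity in square brackets is strictly positive. The same formula holds for the rank of the moment matrix \eqref{eq:M} divided by $2^D$, when $D/N^2\to\alpha$.

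\vskip3mm
\noindent{\bf The single-trace partition function.} At $N=\infty$ the generating function of single traces diverges for $q\geq1/d$. At finite $N$ it converges for all $0<q<1$, and
\be\label{eq:free}
\lim_{N\to\infty}\frac1{N^2}\log\sum_{D\geq0}r_N(D)q^D=\sup_\rho\sum_{k\geq1}\frac{dq^k-1}{k}|\rho_k|^2\,.
\ee
With $R_N$ in place of $r_N$ this is Varadhan's lemma applied to \eqref{eq:molien}, and $r_N\leq R_N$ gives the upper bound. For the lower bound, counting monomials shows that $\sum_DR_N(D)q^{D/2}\leq(1-\sqrt q)^{-dN^2}$. The terms of \eqref{eq:molien} with $D>AN^2$ are therefore negligible for some $A=A(q,d)$. To the remaining terms we apply Proposition \ref{prop:compare}, with the shifts of size and length used in Theorem \ref{thm:main}.

The right hand side of \eqref{eq:free} vanishes for $q\leq1/d$ and is at least $(dq-1)/4$ for $q>1/d$. It is the free energy of the full gauged $d$-matrix oscillator \cite{Sundborg,AMMPV}. Single traces alone thus reproduce the free energy of the deconfined phase at order $N^2$.

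\vskip3mm
\noindent{\bf Matrix product states.} The uniform matrix product states $\sum_w\Tr w(x)\,|w\rangle$ on a ring of $D$ sites, with local dimension $d$ and bond dimension $N$, span a space of dimension $r_N(D)$ \cite{DMS}. Let $N/\sqrt D\to a\in(0,\infty)$. If $a>2$, the ratio of this dimension to that of the space of all translation invariant states tends to one. If $a<2$ the ratio is exponentially small in $D$, with the rate given by \eqref{eq:main}.

\section{Discussion}

We have counted the independent single-trace operators of the product Ginibre ensemble at lengths proportional to $N^2$, with the result \eqref{eq:main}. The necklace count of \cite{HL} survives up to length $N^2/4$. Beyond that point the single traces still carry the entropy of all $N^2$ degrees of freedom of the matrix. These are statements about ranks, and they do not evaluate the individual moments.

Above the transition our result is accurate only up to a factor $e^{o(N^2)}$. It seems possible that $r_N(D)/R_N(D)\to1$ for every $\alpha>1/4$, so that almost all multi-trace operators would be linear combinations of single traces. The method of section \ref{sec:one} is too wasteful to decide this. We have also not solved the variational problem \eqref{eq:s} in closed form for $\alpha>1/4$.

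Finally, we have treated only square complex matrices. For real matrices, which are the case of interest for neural networks, the unitary integral \eqref{eq:molien} becomes an orthogonal one and the separator must be made compatible with transposition. It would be interesting to carry this out.

\appendix
\section{The entropy function}\label{app:entropy}

Here we prove Proposition \ref{prop:shape}. Write $\Phi(\rho,q)=\Lambda(\rho,q)-I(\rho)$.

\vskip3mm
\noindent{\bf Part (a).} We have
\be\label{eq:atone}
\Phi(\rho,1/d)=\alpha\log d-\sum_{k\geq2}\frac{1-d^{1-k}}{k}|\rho_k|^2\leq\alpha\log d\,.
\ee
For $\alpha\leq1/4$ take the density $(1+2\sqrt\alpha\cos\theta)/2\pi$. Then $\Phi=(dq-1)\alpha-\alpha\log q$, whose minimum is $\alpha\log d$.

Now let $\alpha>1/4$. The function $\inf_q\Phi(\rho,q)$ is upper semicontinuous, so its supremum is attained at some $\rho$. If the supremum were $\alpha\log d$, then \eqref{eq:atone} would force $\rho_k=0$ for $k\geq2$, and positivity of the density would give $|\rho_1|\leq1/2$. But then $\partial_q\Phi=d(|\rho_1|^2-\alpha)<0$ at $q=1/d$. A slightly larger $q$ gives a value below $\alpha\log d$, which is a contradiction.

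\vskip3mm
\noindent{\bf Part (b).} We use the Gross-Witten equilibrium measure \cite{GW,Johansson}. For $\gamma\geq1$ the functional $I(\rho)-\gamma\operatorname{Re}\rho_1$ is minimized by the measure $\omega$ with density
\be
\frac\gamma\pi\,c\,\sqrt{(c^2-\delta)_+}\,,\qquad c=\cos\frac\theta2\,,\qquad \delta=1-\frac1\gamma\,,\qquad|\theta|\leq\pi\,,
\ee
for which $\omega_1=1-1/(2\gamma)$ and $I(\omega)=\frac14+\frac12\log\gamma$. Since the functional is quadratic and the set of measures is convex,
\be\label{eq:strong}
I(\rho)-\gamma\operatorname{Re}\rho_1\geq I(\omega)-\gamma\omega_1+\sum_{k\geq1}\frac{|\rho_k-\omega_k|^2}{k}\,.
\ee

We first bound the higher moments of $\omega$. Write $c\sqrt{(c^2-\delta)_+}=c^2-\delta/2+E(\theta)$. Then $c^2|E|\leq\delta^2/2$ everywhere, and $\int E\,d\theta=0$ because $\omega$ has mass one. Also $|\cos k\theta-(-1)^k|\leq2k^2c^2$. For $k\geq2$ it follows that
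\be\label{eq:omegak}
|\omega_k|=\frac\gamma\pi\Big|\int E(\theta)\big(\cos k\theta-(-1)^k\big)d\theta\Big|\leq2\gamma k^2\delta^2\,.
\ee

Put $\alpha=\frac14+\varepsilon$ and choose $\gamma=1+2\varepsilon$, so that $\omega_1=2\alpha/\gamma$ and $\delta=O(\varepsilon)$. Define
\be
s_0(\alpha)=\alpha\log\frac{e\,\omega_1^2}{\alpha}-I(\omega)=\alpha+\alpha\log\frac{4\alpha}{\gamma^2}-\frac12\log\gamma-\frac14\,.
\ee
We have $s_0(1/4)=0$ and $s_0'(\alpha)=\log(4\alpha/\gamma^2)=-4\varepsilon^2+O(\varepsilon^3)$, so $s_0=-\frac43\varepsilon^3+O(\varepsilon^4)$. Taking $\rho=\omega$ and dropping the terms $k\geq2$ of $\Lambda$ gives $s_d\geq\alpha\log d+s_0$.

For the upper bound, rotate an arbitrary $\rho$ so that $\rho_1\geq0$. For $q\leq1.1/d$ and $k\geq2$ we have $dq^k\leq1.1\,(0.55)^{k-1}<2/3$. If $\rho_1^2<\alpha/1.1$, the choice $q=1.1/d$ gives
\[
\Phi\leq\alpha\log d-\alpha\big(\log1.1-\tfrac1{11}\big)\,,
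\]
which is less than $\alpha\log d+s_0$ for small $\varepsilon$. Otherwise take $q=\alpha/(d\rho_1^2)\leq1.1/d$. Concavity of the logarithm gives $\alpha\log\rho_1^2\leq\alpha\log\omega_1^2+\gamma(\rho_1-\omega_1)$, and with \eqref{eq:strong} we obtain
\be
\Phi\leq\alpha\log d+s_0+\sum_{k\geq2}\frac{dq^k|\rho_k|^2-|\rho_k-\omega_k|^2}{k}\leq\alpha\log d+s_0+3\sum_{k\geq2}\frac{dq^k}{k}|\omega_k|^2\,.
\ee
The last step uses $t|a|^2-|a-b|^2\leq t|b|^2/(1-t)$ for $0\leq t<1$. By \eqref{eq:omegak} the final sum is $O(\varepsilon^4)$.

\vskip3mm
\noindent{\bf Part (c).} For $|\zeta|=1$ we have $|1-q\zeta|^2=(1-q)^2+q|1-\zeta|^2$. Writing $\zeta=z\bar z'$,
\begin{align}
\Phi(\rho,q)+\alpha\log q&=\iint\big(\log|1-\zeta|-d\log|1-q\zeta|\big)\,d\rho(z)\,d\rho(z')\nonumber\\
&\leq-\tfrac12\log q-(d-1)\log(1-q)\,.
\end{align}
The choice $q=e^{-1/\alpha}$ gives $s_d\leq(d-1)\log\alpha+O(1)$. Conversely let $\rho$ be the Poisson kernel with $|\rho_k|^2=e^{-k/\alpha}$, and write $q=e^{-t/\alpha}$ with $t>0$. For $\alpha\geq1$,
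\begin{align}
\Phi&=-d\log\big(1-e^{-(1+t)/\alpha}\big)+\log\big(1-e^{-1/\alpha}\big)+t\nonumber\\
&\geq(d-1)\log\alpha+t-d\log(1+t)-\log2\,.
\end{align}
Since $t-d\log(1+t)$ is bounded below, this completes the proof.\qed

\end{document}
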